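# Rigidity of a Marginal-Constrained Bayesian Calibration Procedure near a Fixed Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been proposed that non-parametric Bayesian calibration connects to classical estimation of a fixed parameter when the computer model is an inverse distribution function and the solution preserves the uniform law of the noise. We study this proposal with $N$ observations per trial and an exactly known data distribution. For regular analytic models with a scalar parameter and scalar observations there is a dichotomy. In a transformation model, the relative entropy solution merges with the Bayes posterior as $N\to\infty$. In every other model, at all but finitely many parameter values, every solution has mean square error $O(e^{-cN})$, whatever the prior. For vector parameters and finite mixtures, a Lie bracket condition of order $r$ gives the rate $N^{-r/2}$, and each such rate is attained. For generic smooth models with observations in an interval, every solution recovers the shape of a trial-generating distribution of width $N^{-a}$, for any $a>0$.

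**Keywords.** Bayesian calibration, stochastic inverse problems, marginal constraints, transformation models, Lie brackets

**MSC codes.** 62F15, 62G05, 62A01, 60A10

## 1. Introduction

The Statistical Calibration Problem (SCP) asks for a distribution on the inputs of a computer model that reproduces the observed distribution of its outputs. The inputs are drawn from an unknown trial-generating distribution (TGD). Because the model is many-to-one, the data do not determine the TGD, and a prior is used to select a solution [13]. Prasadan, Estep, and Bingham [11] studied the continuity of this solution. One of their findings is that it stays spread over a whole contour of the model when the TGD shrinks to a point.

They single out one direction for future work. Any parametric family can be written as a computer model $Q(\lambda,u)=F_\lambda^{-1}(u)$ with uniform noise $u$. Since the law of $u$ is known, the solution should preserve it. If the TGD of $\lambda$ is then sent to a point mass, this *constrained* SCP becomes a problem about a fixed parameter, and they ask how it relates to classical Bayesian estimation and to empirical Bayes [4].

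We take up this question with $N$ observations in each trial. The unconstrained SCP solution draws $\lambda$ from the Bayes posterior given the trial, so it has width $N^{-1/2}$. In regular one-parameter models it also meets the uniform constraint up to an error that vanishes in total variation. One would therefore expect the constraint to be a small correction.

For most models this is false. Once the constraint is imposed exactly, *all* solutions are far more concentrated than the posterior, and the prior has almost nothing left to select. The cause is a second-order effect. If the family bends away from the one-parameter group tangent to it, then errors in $\lambda$ of either sign push a certain statistic in the same direction. The two constraints force the mean displacement of that statistic to be zero.

The constrained SCP is formulated in [10]. Basu and Kim [1] construct solutions by divergence and transport projections, and prove existence, uniqueness and weak stability under suitable conditions. Iterative methods for several constraints are studied in [12]. These works concern how to select a solution. Our upper bounds hold for the entire solution set, and hence for every selection rule. To our knowledge, no earlier work gives concentration rates for this set or decides when it contains an approximation of the posterior.

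Several older ideas enter the paper.

- The exceptional models are essentially those in which Lindley [8] found fiducial and posterior distributions to agree.
- Fraser, Fraser, and Staicu [5] use the velocity and acceleration of the quantile function to build approximate ancillaries, and our statistics are in that spirit.
- Comparing solutions through a function of the noise plus a function of the data is the easy half of Kantorovich duality, as used for partial identification in [6].
- One-signed second-order terms, and brackets that can cancel them, are familiar in control theory [14].
- Our construction for transformation models is a group move of the type in [9].
- The uniformity of the noise under a posterior draw is used for model checking in [2].

Our contributions are as follows. First, for a scalar parameter at which the model is curved in a sense defined below, every solution has the same mean square spread as the TGD, up to a constant factor and an exponentially small error (Theorem 3.1). Second, among regular analytic scalar models, the constrained SCP agrees with Bayes at all interior parameter values exactly for transformation models. Otherwise it is asymptotically singular to Bayes at all but finitely many values (Theorem 3.3). Third, for vector parameters and finite mixtures, bracket conditions give the rates $N^{-1},N^{-3/2},N^{-2},\dots$, each of which is sharp (Theorems 4.1 and 4.2). Finally, for generic smooth models on an interval, every solution recovers the shape of a TGD that shrinks at any polynomial rate, including rates far below the posterior width (Corollary 4.4 and Theorem 4.5).

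## 2. Review of the Constrained SCP

Let $\Omega=(0,1)^m$, with Lebesgue measure $\mu$. We write $T\nu$ for the pushforward of $\nu$ by $T$, and $\nu(\psi)$ for $\int\psi\,d\nu$. Maps act on $N$-tuples coordinatewise. A test function is an element of $C_c^\infty(\Omega)$. For a smooth vector field $V$ on $\Omega$, put
$$\langle V,\psi\rangle=\mu(V\psi)=-\mu(\psi\operatorname{div}V).$$
The Wasserstein distances are $W_1$ and $W_2$. Constants $c,C>0$ never depend on $N$, the TGD or the solution.

**Assumption 1.** The set $\Lambda\subset\mathbb R^n$ is compact and convex with nonempty interior, and $\mathcal D\subset\mathbb R^m$ is open. The map $F:\Lambda\times\mathcal D\to\Omega$ is smooth, and each $F_\lambda$ is a diffeomorphism with inverse $Q_\lambda$. The laws $P_\lambda=Q_\lambda\mu$ are distinct.

We require Assumption 1 throughout. When $m=1$, $F_\lambda$ is the distribution function of $P_\lambda$. The density of $P_\lambda$ is denoted $p_\lambda$.

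A trial draws $\lambda$ from the TGD $P^t_\Lambda$, draws $u$ independently from $\mu^N$, and reports $q=Q(\lambda,u):=Q_\lambda(u)\in\mathcal D^N$. The data distribution is $P_{\mathcal D}=\int P_\lambda^N\,dP^t_\Lambda(\lambda)$. The solutions of the constrained SCP form the set
$$\mathscr S_N(P^t_\Lambda)=\{\gamma\in\mathcal P(\Lambda\times\Omega^N):\ Q\gamma=P_{\mathcal D},\ \text{the }u\text{-marginal of }\gamma\text{ is }\mu^N\}.$$
It contains $P^t_\Lambda\otimes\mu^N$, but a solution need not make $\lambda$ and $u$ independent. We write $\gamma_\Lambda$ for the $\lambda$-marginal of $\gamma$.

Suppose $P^t_\Lambda=\delta_{\lambda^*}$, and take the prior $P_p\otimes\mu^N$, where $P_p$ has density $\rho_p$. The unconstrained SCP solution of [11, 13] is the measure $\hat P_N$ with density
$$\frac{\rho_p(\lambda)\prod_i p_{\lambda^*}(q_i)}{\int\rho_p(\lambda')\prod_i p_{\lambda'}(q_i)\,d\lambda'},\qquad q=Q_\lambda(u).\tag{2.1}$$
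Under $\hat P_N$, the data have law $P_{\lambda^*}^N$, and $\lambda$ given $q$ follows the Bayes posterior. The *relative entropy solution* of the constrained problem minimizes $\mathrm{KL}(\gamma\|\hat P_N)$ over $\mathscr S_N(\delta_{\lambda^*})$. This set is convex and closed in total variation, so the minimizer exists and is unique whenever the infimum is finite [3, Theorem 2.1].

Our conditions are stated in terms of the *velocity fields* on $\Omega$,
$$X_a(\lambda)=(\partial_{\lambda_a}F_\lambda)\circ Q_\lambda,\qquad a=1,\dots,n.$$
Their divergences are the scores, written as functions of the noise: $\operatorname{div}X_a(\lambda)=(\partial_{\lambda_a}\log p_\lambda)\circ Q_\lambda$.

Let $S=\{\lambda_1,\dots,\lambda_L\}$ be a finite subset of the interior of $\Lambda$, and let $d_S(\lambda)$ be the distance from $\lambda$ to $S$. For small $h\in\mathbb R^n$ and $u\in\Omega^N$, consider the path
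$$u(t)=F_{\lambda_l+th}\,Q_{\lambda_l+h}(u),\qquad 0\le t\le1.\tag{2.2}$$
It ends at the noise $u(1)=u$ and starts at $u(0)=F_{\lambda_l}(q)$, which depends on the data alone. Each of its $N$ points moves with the velocity field $V_t=\sum_a h_aX_a(\lambda_l+th)$. For a function $\Psi$ on $\Omega^N$ we put
$$\Delta_l\Psi(h,u)=\Psi(u(1))-\Psi(u(0)).$$
All of our upper bounds come from designing $\Psi$ so that this increment is close to a prescribed function of $h$.

| Symbol | Meaning or use |
|---|---|
| $\mathscr S_N(P^t_\Lambda)$ | Solutions of the constrained SCP |
| $\hat P_N$ | Unconstrained (Bayes) solution (2.1) |
| $X_a(\lambda)$ | Velocity fields on $\Omega$ |
| $\nu_u$ | Empirical measure of $u\in\Omega^N$ |
| $\ell_\psi(u)$ | Centered statistic $\nu_u(\psi)-\mu(\psi)$ |
| $G_\varepsilon$ | Typical set $\{u:W_1(\nu_u,\mu)<\varepsilon\}$ |

**Table 1.** Notation used in the statements and proofs.

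## 3. Scalar Parameters

In this section $n=1$, and $s_\lambda=\operatorname{div}X(\lambda)$. We call the model *curved* at $\lambda$ if $s_\lambda$ and $\partial_\lambda s_\lambda$ are linearly independent functions on $\Omega$. In words, the score changes its shape, and not only its size, as the parameter varies.

**Theorem 3.1 (Exponential Rigidity).** *Suppose the model is curved at an interior point $\lambda^*$. Then for every $N$, every TGD and every $\gamma\in\mathscr S_N(P^t_\Lambda)$,*
$$c\int|\lambda-\lambda^*|^2dP^t_\Lambda-Ce^{-cN}\ \le\ \int|\lambda-\lambda^*|^2d\gamma\ \le\ C\int|\lambda-\lambda^*|^2dP^t_\Lambda+Ce^{-cN}.$$

Thus the whole solution set is Lipschitz continuous in $W_2$ at $\delta_{\lambda^*}$, up to an exponentially small error. Section 5.3 shows that this error cannot be removed in general.

To compare with Bayesian inference, we add two standard conditions.

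**Assumption 2.** We have $n=m=1$, and $F$ is real analytic on a neighborhood of $\Lambda\times\mathcal D$. The model is differentiable in quadratic mean at every $\lambda\in\Lambda$, with Fisher information $I(\lambda)>0$.

**Assumption 3.** The point $\lambda^*$ is interior, and $\rho_p$ is bounded, and continuous and positive at $\lambda^*$.

The next result shows that the constraint looks harmless in every such model. The doubled variance is the familiar effect of averaging a posterior over the data; compare [7].

**Proposition 3.2 (Approximate Feasibility).** *Under Assumptions 2 and 3, the total variation distance between the $u$-marginal of $\hat P_N$ and $\mu^N$ tends to $0$. Under $\hat P_N$, $\sqrt N(\lambda-\lambda^*)$ converges weakly to $\mathcal N(0,2/I(\lambda^*))$.*

We say that $F$ is a *transformation model* if $F_\lambda=g_{\kappa(\lambda)}\circ F_{\lambda_0}$, where $(g_t)_{t\in\mathbb R}$ is the flow of an analytic vector field on $(0,1)$ and $\kappa$ is analytic with $\kappa'>0$. Analytic location and scale families are examples.

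**Theorem 3.3 (Dichotomy).** *Under Assumption 2, exactly one of the following holds.*

*(a) The model is a transformation model. In this case, for all $\lambda^*$ and $\rho_p$ satisfying Assumption 3, the relative entropy solution $\gamma_N$ exists for large $N$, and $\mathrm{KL}(\gamma_N\|\hat P_N)\to0$.*

*(b) The model is curved at all but finitely many points. In this case, for every curved $\lambda^*$ and every $\rho_p$ satisfying Assumption 3,*
$$\sup_{\gamma\in\mathscr S_N(\delta_{\lambda^*})}\int|\lambda-\lambda^*|^2d\gamma\le Ce^{-cN},\qquad \inf_{\gamma\in\mathscr S_N(\delta_{\lambda^*})}d_{\mathrm{TV}}(\gamma,\hat P_N)\to1.$$

In (a), $\gamma_N$ and $\hat P_N$ have the same data distribution. Their divergence is therefore the expected divergence between the conditional law of $\lambda$ given the data and the Bayes posterior, so the constrained SCP reproduces Bayesian inference. In (b), the Bayes solution almost satisfies the constraint, yet it is asymptotically singular to every exact solution.

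## 4. Vector Parameters and Mixtures

With several parameters, or several atoms in the TGD, the one-signed displacement behind Theorem 3.1 may be cancelled by moving around loops in the parameter directions. Lie brackets measure how effective such loops are. Given a finite-dimensional space $\mathfrak g_1$ of vector fields, define
$$\mathfrak g_{j+1}=\mathfrak g_j+[\mathfrak g_j,\mathfrak g_j].\tag{4.1}$$
Take $\mathfrak g_1$ to be the span of all the $X_a(\lambda_l)$. For a symmetric matrix $\Sigma$, let $Y_l(\Sigma)=\sum_{a,b}\Sigma_{ab}\,\partial_{\lambda_b}X_a(\lambda_l)$.

**Assumption 4 (of order $r\ge2$).** The divergence is injective on $\mathfrak g_{r-1}$. If $\Sigma_1,\dots,\Sigma_L$ are positive semidefinite and not all zero, then $\operatorname{div}\sum_lY_l(\Sigma_l)\notin\operatorname{div}\mathfrak g_r$.

**Theorem 4.1 (Polynomial Rigidity).** *Suppose Assumption 4 of order $r$ holds at $S$. For every $N$, every TGD and every $\gamma\in\mathscr S_N(P^t_\Lambda)$,*
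$$\int d_S^2\,d\gamma\le C\int d_S^2\,dP^t_\Lambda+CN^{-r}.$$
*If $P^t_\Lambda$ is supported on $S$, then $W_2(\gamma_\Lambda,P^t_\Lambda)\le CN^{-r/2}$.*

**Theorem 4.2 (Sharpness).** *For each $r\ge2$ there is an analytic Gaussian model, with $n=2^r$ and $m=n+1$, that satisfies Assumption 4 of order $r$ at $S=\{0\}$ and for which*
$$\sup_{\gamma\in\mathscr S_N(\delta_0)}\int|\lambda|^2d\gamma\ge cN^{-r}.$$

When there are no bracket relations of the following kind at any order, much more than the spread is determined. Define fields $Z_{l,\alpha}$ by the Taylor expansion
$$\sum_ah_aX_a(\lambda_l+h)\sim\sum_{|\alpha|\ge1}h^\alpha Z_{l,\alpha},$$
and let $\mathfrak G$ be the Lie algebra that they generate.

**Assumption 5.** The divergence is injective on $\mathfrak G$, and the $Z_{l,\alpha}$ are linearly independent modulo $[\mathfrak G,\mathfrak G]$.

This implies Assumption 4 of every order. Indeed, $Y_l(hh^T)=\sum_{|\alpha|=2}h^\alpha Z_{l,\alpha}$, while $\mathfrak g_r$ lies in the span of $[\mathfrak G,\mathfrak G]$ and the $Z_{l,\alpha}$ with $|\alpha|=1$. Mixtures supported on $S$ are then recovered faster than any power of $N$.

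**Theorem 4.3 (Recovery of the TGD).** *Suppose Assumption 5 holds at $S$. Let $f$ be smooth on $\Lambda$ and let $k\ge2$ be even. For every $N$, every TGD and every $\gamma\in\mathscr S_N(P^t_\Lambda)$,*
$$\Big|\int f\,d\gamma_\Lambda-\int f\,dP^t_\Lambda\Big|\le C_{f,k}\Big(\int d_S^k\,dP^t_\Lambda+N^{-k/2}\Big).$$

**Corollary 4.4 (Recovery at Every Polynomial Scale).** *Suppose Assumption 5 holds at $S=\{\lambda^*\}$. Let $a>0$, let $\xi$ be a bounded random vector, and let $P^{t,N}_\Lambda$ be the law of $\lambda^*+N^{-a}\xi$. Under any choice of solutions $\gamma_N\in\mathscr S_N(P^{t,N}_\Lambda)$, the vector $N^a(\lambda-\lambda^*)$ converges weakly to $\xi$.*

*Proof.* Apply Theorem 4.3 to $f=(\lambda-\lambda^*)^\alpha$ with $k\min(a,1/2)>a|\alpha|$. All moments converge, and a bounded law is determined by its moments. ∎

Assumption 5 is the typical case. Let $\mathscr M$ be the set of $F\in C^\infty(\Lambda\times[0,1])$ such that $F_\lambda(0)=0$, $F_\lambda(1)=1$, $\partial_qF>0$, and $\lambda\mapsto F_\lambda$ is an injective immersion. This is an open subset of a closed affine subspace of a Fréchet space, so it is a Baire space. Its members satisfy Assumption 1 with $\mathcal D=(0,1)$.

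**Theorem 4.5 (Genericity).** *For every $n$, the models that satisfy Assumption 5 at every finite subset of the interior of $\Lambda$ form a residual subset of $\mathscr M$.*

## 5. Examples

We write $\Phi$ for the standard normal distribution function.

### 5.1. Uniqueness from Two Observations

Let $P_\lambda=\mathcal N(\lambda,\lambda)$ with $\Lambda\subset(0,\infty)$, so that $q_i=\lambda+\sqrt\lambda\,z_i$ with $z_i=\Phi^{-1}(u_i)$. Put $y_i=\lambda^*+\sqrt{\lambda^*}z_i$ and $\Psi(q)=(q_1+q_2+2\lambda^*)/|q_1-q_2|$. Then
$$\Psi(q)-\Psi(y)=\frac{2(\sqrt\lambda-\sqrt{\lambda^*})^2}{\sqrt\lambda\,|z_1-z_2|}\ge0.$$
Under any $\gamma\in\mathscr S_N(\delta_{\lambda^*})$, the vectors $q$ and $y$ have the same law. Ordered random variables with the same law are equal almost surely. Hence, for every $N\ge2$, the only solution is $\delta_{\lambda^*}\otimes\mu^N$.

### 5.2. A Mixing Proportion

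Let $p_\lambda=(1-\lambda)p_0+\lambda p_1$, where $p_0\ne p_1$ are smooth positive densities on an interval and $\Lambda\subset(0,1)$. Here $X=(F_1-F_0)\circ Q_\lambda$ vanishes at both ends of $(0,1)$, its derivative $X'$ is bounded, and $\partial_\lambda X=-X'X$.

If the model were not curved at $\lambda$, then $-X'X=aX+b$ for some constants $a,b$. Letting $u\to0$ gives $b=0$. Then $X$ is affine on each component of $\{X\ne0\}$ and vanishes at both of its ends, which is impossible. So Theorem 3.1 applies at every interior point of every such model.

### 5.3. The Exponential Rate Is Attained

Let $P_\lambda=\mathcal N(\lambda,\sigma(\lambda)^2)$ on $\Lambda=[-1,1]$, with $\sigma=1+\lambda^2(1-\lambda^2)$. At $\lambda=0$ we have $s=z$ and $\partial_\lambda s=2(z^2-1)$, where $z=\Phi^{-1}(u)$. So the model is curved at $0$.

The values $\lambda=\pm1$ act on $z$ by opposite unit shifts. Lemma C.3, applied to this cycle of length two, gives a solution in $\mathscr S_N(\delta_0)$ with mass $2\Phi(-\sqrt N/2)\ge e^{-CN}$ on $\{|\lambda|=1\}$.

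## 6. Discussion

For regular analytic scalar models, the link with classical Bayesian estimation proposed in [11] holds throughout the parameter space exactly for transformation models. In the other models, apart from finitely many parameter values, the constraint identifies the parameter far more sharply than the posterior does. The generic results show that knowing only the marginal law of the noise can substitute for assuming that it is independent of the parameter, provided that the TGD is concentrated near finitely many points.

These are results about an exactly known data distribution. They do not give a faster estimator from a single trial. If a measure $\gamma$ meets the two constraints only up to total variation error $e$, then the displayed bounds in Theorems 3.1, 4.1 and 4.3 hold with an additional error $Ce$ (see Appendix C). The rates that can be seen in practice are thus limited by how well $P_{\mathcal D}$ is estimated.

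Several questions remain. Theorem 3.3(b) does not cover its finitely many exceptional points. We do not know whether generic vector models have an exponential rate, nor which vector models agree with Bayes. Finally, Theorem 4.3 gives no rate for a fixed diffuse TGD.

## Appendix A. Proofs for Section 3

The proofs in Appendices A and B use three lemmas from Appendix C, which is independent of them.

**Proof of Theorem 3.1.** Write $X=X(\lambda^*)$ and $Y=\partial_\lambda X(\lambda^*)$. Their divergences are linearly independent, so there are test functions $f,\phi$ with
$$\langle X,f\rangle=1,\qquad\langle X,\phi\rangle=0,\qquad\langle Y,\phi\rangle=2.$$
Let $g_t$ be the flow of a compactly supported field that equals $X$ near the supports of $f$ and $\phi$. Set $f_t=f\circ g_t$ and $\phi_t=\phi\circ g_t$. For $|t|\le t_0$, with $t_0$ small, these functions are supported in a fixed compact set, and $\partial_tf_t=Xf_t$, $\partial_t\phi_t=X\phi_t$, and $\mu(Xf_t)>1/2$.

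For $\nu$ in a small $W_1$-ball $\mathcal U$ about $\mu$, we have $\nu(Xf_t)>1/4$ for $|t|\le t_0$, and the equation $\nu(f_t)=\mu(f)$ has a unique root $\tau=\tau(\nu)\in(-t_0,t_0)$. This root tends to $0$ as $\nu\to\mu$. Define
$$\Psi_N(u)=\nu_u(\phi_{\tau(\nu_u)})\quad\text{if }\nu_u\in\mathcal U,$$
and $\Psi_N(u)=0$ otherwise. Then $|\Psi_N|\le\sup|\phi|$.

Let $|h|<b$ and $u\in G_\varepsilon$. By (C.2), the empirical measures along the path (2.2) are uniformly as close to $\mu$ as we wish when $b$ and $\varepsilon$ are small. Implicit differentiation gives $\frac d{dt}\Psi_N(u(t))=\mathcal L_{\nu_{u(t)}}(V_t)$, where
$$\mathcal L_\nu(V)=\nu(V\phi_\tau)-\frac{\nu(X\phi_\tau)}{\nu(Xf_\tau)}\,\nu(Vf_\tau).$$
The key point is that $\mathcal L_\nu(X)=0$ exactly, for every $\nu\in\mathcal U$.

Now $V_t=hX+th^2Y_{t,h}$, where $Y_{t,h}\to Y$ uniformly on compact sets and in $t$ as $h\to0$. Also $\mathcal L_\nu(Y_{t,h})\to\langle Y,\phi\rangle=2$ as $\nu\to\mu$ and $h\to0$. For small $b$ and $\varepsilon$ it follows that
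$$\tfrac12h^2\le\Delta_1\Psi_N(h,u)=h^2\int_0^1t\,\mathcal L_{\nu_{u(t)}}(Y_{t,h})\,dt\le2h^2.$$
Apply Lemma C.2 with $k=2$ and $\eta_N=0$ to $\gamma$ and $P^t_\Lambda\otimes\mu^N$, in both orders. ∎

**Proof of Proposition 3.2.** Take $\lambda^*=0$, write $I=I(0)$ and $h=\sqrt N\lambda$, and let $\varphi$ be the density of $\mathcal N(0,1/I)$. Put
$$\hat h_N(q)=\frac1{I\sqrt N}\sum_is_0(F_0(q_i)),\qquad R_N(h,q)=\prod_i\frac{p_{h/\sqrt N}(q_i)}{p_0(q_i)},$$
and $Z_N(q)=\int\rho_p(h/\sqrt N)R_N(h,q)\,dh$.

We use two standard facts under $P_0^N$.

- *Local asymptotic normality* [15, Theorem 7.2]. For fixed $h$, $R_N=(1+o_P(1))\,\varphi(h-\hat h_N)/\varphi(\hat h_N)$. Consequently $P^N_{h/\sqrt N}$ is contiguous to $P_0^N$.
- *The Bernstein–von Mises theorem* [15, Theorem 10.1]. The $L^1$ distance between the posterior density $\rho_p(\cdot/\sqrt N)R_N/Z_N$ and $\varphi(\cdot-\hat h_N)$ is $o_P(1)$. The uniformly consistent tests that this theorem requires are supplied by Lemma C.1.

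Comparing the two statements for $h\in[0,1]$, and using the tightness of $\hat h_N$, gives
$$\rho_p(0)/Z_N=\varphi(\hat h_N)+o_P(1).\tag{A.1}$$
By contiguity, (A.1) also holds under $P^N_{h/\sqrt N}$.

Next, for fixed $h$ and $u\sim\mu^N$, we claim that
$$\hat h_N(Q_{h/\sqrt N}u)=\hat h_N(Q_0u)+h+o_P(1).\tag{A.2}$$
Let $\psi$ be a test function with $\mu(\psi)=0$. Taylor's formula and the law of large numbers give
$$\sqrt N\big(\ell_\psi(F_0Q_{h/\sqrt N}u)-\ell_\psi(u)\big)\to-h\langle X(0),\psi\rangle=h\,\mu(s_0\psi)$$
in probability. Let $\psi=\psi_N$ approach $s_0/I$ in $L^2(\mu)$ so slowly that this convergence persists, now with limit $h$. Then $\hat h_N(q)-\sqrt N\ell_{\psi_N}(F_0q)$ is $o_P(1)$ under $P_0^N$, and hence also under $P^N_{h/\sqrt N}$. This proves (A.2).

By (2.1), the density of $\hat P_N$ in the variables $(h,u)$ is
$$b_N(h,u)=\rho_p(h/\sqrt N)\big/Z_N(Q_{h/\sqrt N}u).$$
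Let $\tilde b_N(h,u)=\varphi(\hat h_N(Q_0u)+h)$. This is a bounded probability density. Its $u$-marginal is $\mu^N$, and its $h$-marginal converges weakly to $\mathcal N(0,2/I)$. By (A.1) and (A.2), $b_N-\tilde b_N\to0$ in $\mu^N$-probability for each $h$. Bounded convergence on compact sets of $h$, together with tightness, gives $\iint(\tilde b_N-b_N)_+\to0$. Both claims follow. ∎

**Proof of Theorem 3.3.** *The two cases.* The points at which the model is not curved are the common zeros of the analytic functions
$$\lambda\mapsto s_\lambda(u)\,\partial_\lambda s_\lambda(u')-s_\lambda(u')\,\partial_\lambda s_\lambda(u),\qquad u,u'\in(0,1).$$
They therefore form either a finite set or all of $\Lambda$.

Suppose they form all of $\Lambda$, and fix an interior point $\lambda_0$. Since $s_\lambda\not\equiv0$, we have $\partial_\lambda s_\lambda=a(\lambda)s_\lambda$ with $a$ analytic. Thus $s_\lambda=\kappa'(\lambda)s_{\lambda_0}$, where $\kappa'>0$ and $\kappa(\lambda_0)=0$. Differentiability in quadratic mean gives $X(\lambda)(u)=\int_0^us_\lambda\,d\mu$, so $X(\lambda)=\kappa'(\lambda)X(\lambda_0)$. Each curve $\lambda\mapsto F_\lambda(q)$ is then an integral curve of $X(\lambda_0)$ in the time $\kappa$. All integral curves exist for a common interval of time, so the field is complete and $F$ is a transformation model. Conversely, in a transformation model the scores $s_\lambda$ are all proportional, so it is nowhere curved.

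*Case (b).* The first bound is Theorem 3.1. It shows that the event $|\lambda-\lambda^*|\le1/N$ has probability tending to $1$, uniformly over solutions. By Proposition 3.2, its probability under $\hat P_N$ tends to $0$.

*Case (a).* After a change of parameter, which preserves Assumption 3, we may assume $\lambda^*=0$ and $F_\lambda=g_\lambda\circ F_0$. Represent the data by $v=F_0(q)\sim\mu^N$, so that $u=g_\lambda v$. With $J_\lambda(v)=\prod_ig_\lambda'(v_i)$, the density of $\hat P_N$ in the variables $(\lambda,v)$ is $\rho_p(\lambda)J_\lambda(v)/\int\rho_p(t)J_t(v)\,dt$.

The zeros of the generating field are isolated. On each interval between them the flow is conjugate to translation of $\mathbb R$. So off a countable invariant set there is a function $\theta$ with $\theta\circ g_t=\theta+t$. Its law under $\mu$ has a positive density on $\mathbb R$, and we normalize its median to be $0$.

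Let $\tau(v)$ be the sample median of the $\theta(v_i)$. Fix $\varepsilon>0$ with $[-\varepsilon,\varepsilon]\subset\Lambda$, and put $j(v)=\lfloor\tau(v)/\varepsilon+1/2\rfloor$. Then $\pi_N:=\mu^N(j\ne0)\to0$. Define
$$Z_i(v)=\int_{\mathbb R}1\{j(g_tv)=i\}\,J_t(v)\,dt\in(0,\infty).$$
The chain rule gives $Z_i(v)=J_\lambda(v)Z_i(g_\lambda v)$. Substituting $u=g_\lambda v$, we obtain for every $\psi\ge0$ and every $i$
$$\int_{\{j(v)=i\}}\int_{\mathbb R}\psi(g_\lambda v)\frac{J_\lambda(v)}{Z_i(v)}\,d\lambda\,dv=\int\psi(u)\int_{\mathbb R}1\{j(g_{-\lambda}u)=i\}\frac{J_{-\lambda}(u)}{Z_i(u)}\,d\lambda\,du=\mu^N(\psi).\tag{A.3}$$

Let $\gamma$ have density $1\{j(g_\lambda v)=j(v)\}\,J_\lambda(v)/Z_{j(v)}(v)$ in $(\lambda,v)$. It is supported on $|\lambda|<\varepsilon$, and its $v$-marginal is $\mu^N$. Applying (A.3) to $\psi1\{j=i\}$ and summing over $i$ shows that its $u$-marginal is $\mu^N$ too. So $\gamma\in\mathscr S_N(\delta_0)$.

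Let $\rho_-$ and $\rho_+$ be the infimum and supremum of $\rho_p$ on $[-\varepsilon,\varepsilon]$, with $\varepsilon$ small enough that $\rho_->0$. Put $M=\lceil\operatorname{diam}\Lambda/\varepsilon\rceil+1$ and
$$R(v)=\sum_{0<|i-j(v)|\le M}Z_i(v)/Z_{j(v)}(v).$$
Since $\rho_p$ is bounded,
$$\log\frac{d\gamma}{d\hat P_N}\le\log\frac{\rho_+}{\rho_-}+\log(1+CR).$$
By (A.3), $\int_{\{j=i'\}}Z_i/Z_{i'}\,dv=\mu^N(j=i)$ for all $i,i'$. Hence $\int R\,dv\le2M$ and $\int_{\{j=0\}}R\,dv\le\pi_N$. Jensen's inequality on $\{j\ne0\}$ now gives
$$\mathrm{KL}(\gamma\|\hat P_N)\le\log\frac{\rho_+}{\rho_-}+C\pi_N+\pi_N\log\Big(1+\frac{2MC}{\pi_N}\Big).$$
Let $N\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix B. Proofs for Section 4

We first construct statistics that are nearly invariant under several non-commuting fields. Let $\mathcal A=\bigoplus_j\mathcal A_j$ be the symmetric algebra over the space of test functions, graded by degree. Writing its generators as $\ell_\psi$, we evaluate its elements on $\Omega^N$ as in Table 1. Each element is bounded uniformly in $N$.

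A vector field $V$ defines two derivations of $\mathcal A$ by
$$\partial_V\ell_\psi=\langle V,\psi\rangle,\qquad R_V\ell_\psi=\ell_{V\psi}.$$
The first lowers the degree by one and the second preserves it. Put $D_V=\partial_V+R_V$. Checking on generators gives $[D_V,D_W]=D_{[V,W]}$, and along the path (2.2),
$$\Delta_l\Psi(h,u)=\int_0^1(D_{V_t}\Psi)(u(t))\,dt.\tag{B.1}$$

**Lemma B.1.** *Let $r\ge2$, let $\mathfrak g_1$ be any finite-dimensional space of smooth vector fields, and define $\mathfrak g_j$ by (4.1). Suppose the divergence is injective on $\mathfrak g_{r-1}$, and $\phi$ is a test function with $\langle[V,W],\phi\rangle=0$ for all $V,W\in\mathfrak g_{r-1}$. Then there is $\Psi\in\ell_\phi+\mathcal A_2+\dots+\mathcal A_r$ such that*
$$D_V\Psi-\langle V,\phi\rangle\in\mathcal A_r\quad\text{for all }V\in\mathfrak g_1.$$

*Proof.* For $j=1,\dots,r$ we construct $\Psi_j$ such that $\omega_j(V):=D_V\Psi_j-\langle V,\phi\rangle$ lies in $\mathcal A_j$ for all $V\in\mathfrak g_{r+1-j}$. Start with $\Psi_1=\ell_\phi$.

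Let $j<r$ and $V,W\in\mathfrak g_{r-j}$. Then $[V,W]\in\mathfrak g_{r+1-j}$, and
$$D_V\omega_j(W)-D_W\omega_j(V)=D_{[V,W]}\Psi_j=\omega_j([V,W])\in\mathcal A_j.$$
Taking the component of degree $j-1$ gives $\partial_V\omega_j(W)=\partial_W\omega_j(V)$.

Choose a basis $V_1,\dots,V_d$ of $\mathfrak g_{r-j}$. By injectivity of the divergence, there are test functions with $\langle V_i,\psi_{i'}\rangle=\delta_{ii'}$. The space of test functions is the direct sum of their span and the common kernel of the functionals $\langle V_i,\cdot\rangle$. So $\mathcal A$ is a polynomial ring in $\ell_{\psi_1},\dots,\ell_{\psi_d}$ over the symmetric algebra of that kernel, and $\partial_{V_i}$ is the $i$th partial derivative.

The Poincaré lemma for polynomials gives $\Theta\in\mathcal A_{j+1}$ with $\partial_{V_i}\Theta=\omega_j(V_i)$ for all $i$. Put $\Psi_{j+1}=\Psi_j-\Theta$. Then $\omega_{j+1}(V)=-R_V\Theta\in\mathcal A_{j+1}$ for $V\in\mathfrak g_{r-j}$. Finally, take $\Psi=\Psi_r$. ∎

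In the next two applications of this lemma, $\zeta(u)$ is the maximum of $|\ell_\psi(u)|$ over the finitely many test functions that occur in the argument. We have
$$\zeta(u(t))\le\zeta(u)+C|h|,\qquad\zeta\le C\varepsilon\ \text{ on }G_\varepsilon,\qquad\mu^N(\zeta^k)\le C_kN^{-k/2}.\tag{B.2}$$
Only the values of $V$ on a fixed compact set affect $D_V\Psi$, and $|D_V\Psi|$ is at most a constant times the supremum of $|V|$ on that set. Remainders of vector fields are measured in this norm.

**Proof of Theorem 4.1.** The set
$$\Big\{\operatorname{div}\sum_lY_l(\Sigma_l):\ \Sigma_l\succeq0,\ \sum_l\operatorname{tr}\Sigma_l=1\Big\}$$
is compact and convex, and it misses the subspace $\operatorname{div}\mathfrak g_r$. Both lie in a finite-dimensional space of continuous functions, on which every linear functional is integration against a test function. By separation, there is $\phi$ with $\langle V,\phi\rangle=0$ for $V\in\mathfrak g_r$ and $\langle Y_l(hh^T),\phi\rangle\ge2|h|^2$ for all $l$ and $h$. Take $\Psi$ from Lemma B.1.

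Expand
$$V_t=\sum_ah_aX_a(\lambda_l)+tY_l(hh^T)+O(|h|^3).$$
In $D_{V_t}\Psi$, the first term contributes $O(|h|\zeta(u(t))^r)$, by Lemma B.1. The second contributes $t\langle Y_l(hh^T),\phi\rangle+O(|h|^2\zeta(u(t)))$, because the constant term of $D_V\Psi$ is $\langle V,\phi\rangle$ for every $V$. Writing $\zeta=\zeta(u)$, we get from (B.1) and (B.2)
$$\Delta_l\Psi=\tfrac12\langle Y_l(hh^T),\phi\rangle+O\big(|h|(\zeta+|h|)^r+|h|^2(\zeta+|h|)\big).$$
Since $r\ge2$, the error is at most $\frac12|h|^2+C\zeta^{2r}$ when $|h|<b$ and $u\in G_\varepsilon$, with $b$ and $\varepsilon$ small. Lemma C.2 with $k=2$ and $\eta_N=C\zeta^{2r}$ gives the first claim.

Now let $P^t_\Lambda$ be supported on $S$. Lemma C.1, applied to both $\gamma$ and $P^t_\Lambda\otimes\mu^N$, gives
$$\gamma(|\lambda-\lambda_l|\le b')\le P_{\mathcal D}(A_l)+Ce^{-cN}\le P^t_\Lambda(\{\lambda_l\})+Ce^{-cN}.$$
Also $\gamma(d_S>b')\le CN^{-r}$, by the first claim. So the law under $\gamma$ of a nearest point of $S$ to $\lambda$ is within $CN^{-r}$ of $P^t_\Lambda$ in total variation. Since $\Lambda$ is bounded, the $W_2$ bound follows. ∎

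**Proof of Theorem 4.2.** Let $n=2^r$, $m=n+1$ and $\Lambda=[-1,1]^n$. Let $E_{ij}$ be the $m\times m$ matrix units, and put $E=E_{m1}$. Define
$$B_\lambda=\exp\Big(\sum_a\lambda_aE_{a+1,a}+|\lambda|^2E\Big),\qquad F_\lambda(q)=\Phi(B_\lambda q),$$
with $\Phi$ applied coordinatewise. The precision matrix $B_\lambda^TB_\lambda$ determines the unit lower triangular matrix $B_\lambda$, whose first subdiagonal is $\lambda$. So Assumption 1 holds.

*The bracket condition.* In the coordinates $z=\Phi^{-1}(u)$, all the fields are linear, $z\mapsto Az$, with $A$ strictly lower triangular. The divergence of such a field, with respect to $\mu$, is $-z^TAz$, which determines $A$. The matrix $E$ commutes with all such $A$. It follows that $X_a(0)$ corresponds to $E_{a+1,a}$ and $Y_1(\Sigma)$ to $2(\operatorname{tr}\Sigma)E$. The space $\mathfrak g_j$ corresponds to the first $2^{j-1}$ subdiagonals, so $E\notin\mathfrak g_r$. This verifies Assumption 4.

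*A word for $E$.* Put $K=\lceil\sqrt N\rceil$ and $\delta=1/K$. A *letter* is a matrix $I+\delta tE_{a+1,a}$ with $|t|\le1$. We claim that, for $|\xi|\le1$ and $i-j=2^d$, the matrix $I+\delta\xi E_{ij}$ is a product of $(4K)^d$ letters with the following properties:

- the coefficients $t$ lie in $\{\pm1,\pm\xi\}$, in a pattern that does not depend on $\xi$;
- if $d\ge1$, at least half of them are $\pm1$;
- all partial products are $I+O(\delta)$.

This is clear for $d=0$. For the inductive step, let $j'$ be the midpoint of $i$ and $j$. The commutator of $I+\delta\xi E_{ij'}$ and $I+\delta E_{j'j}$ is exactly $I+\delta^2\xi E_{ij}$, and we repeat it $K$ times.

*A closed cycle.* Take this word for $I+\delta\xi E$, which has $(4K)^r$ letters. Put $R=4^rK^{r-1}$, and replace each letter by $R$ copies of $B_\lambda$ with $\lambda=(\delta t/R)e_a$, where $e_a$ is the $a$th unit vector. We have
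$$B_\lambda^R=(I+\delta tE_{a+1,a})(I+\delta^2t^2R^{-1}E).$$
The new product is therefore $I+(\delta\xi+e(\xi))E$, where $e$ is continuous and $0<e\le\delta$. By the intermediate value theorem it equals $I$ for some $\xi\in[-1,0]$. We have obtained a cycle whose partial products $g$ are all $I+O(\delta)$, and in which at least half of the steps have $|\lambda|=(4K)^{-r}$.

*The mass of the cycle.* In Lemma C.3, the Jacobian associated with $g$ is $\exp(-\frac12\sum_i(|gz_i|^2-|z_i|^2))$. Since $g$ is unit lower triangular, $\operatorname{tr}(g^Tg-I)=\|g-I\|_F^2=O(\delta^2)$. Hence, uniformly over the partial products,
$$\sum_i(|gz_i|^2-|z_i|^2)\le CN\delta^2+C\delta\,\Big\|\sum_iz_iz_i^T-NI\Big\|_F.$$
The right side has bounded expectation, so Jensen's inequality gives $\mu^N(w)\ge c$. The solution from Lemma C.3 therefore satisfies $\int|\lambda|^2d\gamma\ge cK^{-2r}\ge cN^{-r}$. ∎

**Proof of Theorem 4.3.** Let $f_{l,\alpha}$ be the Taylor coefficients of $f$ at $\lambda_l$. By Assumption 5, there is a linear functional $\chi$ on $\mathfrak G$ that vanishes on $[\mathfrak G,\mathfrak G]$ and satisfies $\chi(Z_{l,\alpha})=|\alpha|f_{l,\alpha}$.

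In this proof, let $\mathfrak g_1$ be the span of the $Z_{l,\alpha}$ with $|\alpha|\le k$. The divergence is injective on the finite-dimensional space $\mathfrak g_k$, so there is a test function $\phi$ with $\langle V,\phi\rangle=\chi(V)$ on $\mathfrak g_k$. Take $\Psi$ from Lemma B.1 with $r=k$. Since
$$V_t=\sum_{1\le|\alpha|\le k}t^{|\alpha|-1}h^\alpha Z_{l,\alpha}+O(|h|^{k+1}),$$
equations (B.1) and (B.2) give
$$\Delta_l\Psi(h,u)=f(\lambda_l+h)-f(\lambda_l)+O\big(|h|^{k+1}+\zeta(u)^k\big).\tag{B.3}$$

First apply (B.3) to a smooth function that equals $d_S^k$ near $S$. Lemma C.2 yields
$$\int d_S^k\,d\gamma\le C\int d_S^k\,dP^t_\Lambda+CN^{-k/2}.\tag{B.4}$$

For general $f$, take the sets $A_l$ from Lemma C.1. Put $H(q)=f(\lambda_l)-\Psi(F_{\lambda_l}q)$ on $A_l$, and $H=0$ elsewhere. For $u\in G_\varepsilon$,
$$|\Psi(u)+H(Q_\lambda u)-f(\lambda)|\le C\big(d_S(\lambda)^k+\zeta(u)^k\big).$$
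This follows from (B.3) if $Q_\lambda u$ lies in some $A_l$. Otherwise $d_S(\lambda)>b'$, and it follows from boundedness. The function $\Psi(u)+H(Q_\lambda u)$ has the same integral under $\gamma$ and $P^t_\Lambda\otimes\mu^N$. Now (B.2), (B.4) and (C.1) finish the proof. ∎

**Proof of Theorem 4.5.** Every field in $\mathfrak G$ extends smoothly to $[0,1]$ and vanishes at $0$. A divergence-free one is constant, and hence zero. It remains to prove linear independence.

Fix $L$, an integer $k\ge2$, and a compact set $\mathcal K$ of $L$-tuples of distinct interior points. It suffices to find an open dense set of models with the following property: at each $S\in\mathcal K$, the fields $Z_{l,\alpha}$ with $|\alpha|\le k$ are independent modulo their iterated brackets of lengths $2,\dots,k$. A countable intersection of such sets proves the theorem.

*An algebraic condition.* Let $J$ be the number of these fields, and regard them as indeterminate fields $z_1\partial_u,\dots,z_J\partial_u$. Each of the brackets is a homogeneous polynomial of degree at least two in the $(k-1)$-jets of the $z_i$. Choose a basis $\pi_1,\dots,\pi_M$ for the span of these polynomials. Then $z_1,\dots,z_J,\pi_1,\dots,\pi_M$ are linearly independent polynomials. The determinant of their values at $J+M$ independent jets is therefore a nonzero polynomial.

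If this determinant is nonzero on the jets of the $Z_{l,\alpha}$ at some $J+M$ points of $(0,1)$, the required independence holds. Fix $nL+1$ disjoint groups of $J+M$ points. In the space of jets at all these points, the $nL+1$ determinants vanish simultaneously on an algebraic set $\mathcal W$ of codimension $nL+1$. The condition that the jets avoid $\mathcal W$ for all $S\in\mathcal K$ is open in $\mathscr M$.

*Density.* Replace $F_\lambda$ by $(\mathrm{id}+\xi(\lambda,\cdot))\circ F_\lambda$. Here $\xi$ ranges over polynomials in $\lambda$ of degree at most $L(k+1)$, with coefficients in a finite-dimensional space of test functions that realizes all $(k-1)$-jets at the chosen points.

To first order, $X_a$ changes by $\partial_{\lambda_a}\xi+[X_a,\xi]$. If $\xi_{l,\beta}$ are the Taylor coefficients of $\xi$ at $\lambda_l$, then $Z_{l,\alpha}$ changes by
$$|\alpha|\,\xi_{l,\alpha}+\sum_{\beta<\alpha}[Z_{l,\alpha-\beta},\xi_{l,\beta}].$$
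By Hermite interpolation, the $\xi_{l,\beta}$ with $|\beta|\le k$ can be chosen freely in the coefficient space. The system is triangular in $|\alpha|$, so the map from $(\xi,S)$ to the jets is a submersion near $\{0\}\times\mathcal K$.

The preimage of $\mathcal W$ is thus a finite union of manifolds of codimension at least $nL+1$. Since $S$ has only $nL$ coordinates, its projection to the space of $\xi$ has measure zero. Hence there are arbitrarily small $\xi$ for which the jets avoid $\mathcal W$ on all of $\mathcal K$. ∎

## Appendix C. Comparing and Constructing Solutions

Hoeffding's inequality, applied to the cells of a fine grid and to a test function $\psi$, gives
$$\mu^N(G_\varepsilon^c)\le C_\varepsilon e^{-c_\varepsilon N},\qquad\mu^N(|\ell_\psi|^k)\le C_{\psi,k}N^{-k/2}.\tag{C.1}$$
The metric $W_1$ metrizes weak convergence on $\mathcal P(\Omega)$, and $(\lambda',\lambda,\nu)\mapsto F_{\lambda'}Q_\lambda\nu$ is jointly continuous. Since $\Lambda$ is compact,
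$$\sup_{\lambda,\lambda'\in\Lambda}W_1(F_{\lambda'}Q_\lambda\nu,\,F_{\lambda'}Q_\lambda\mu)\to0\quad\text{as }\nu\to\mu.\tag{C.2}$$

**Lemma C.1.** *For every sufficiently small $b>0$ there are $b',\varepsilon_0>0$ and, for each $N$, disjoint Borel sets $A_1,\dots,A_L\subset\mathcal D^N$ such that for all $\lambda\in\Lambda$ and $u\in G_{\varepsilon_0}$,*
$$|\lambda-\lambda_l|\le b'\ \Longrightarrow\ Q_\lambda(u)\in A_l\ \Longrightarrow\ |\lambda-\lambda_l|<b.$$

*Proof.* Take $b$ small enough that the closed balls of radius $b$ about the $\lambda_l$ are disjoint and lie in $\Lambda$. The function $\omega_l(\lambda)=W_1(F_{\lambda_l}Q_\lambda\mu,\mu)$ is continuous, and by Assumption 1 it vanishes only at $\lambda_l$.

Choose $a>0$ so that $\omega_l\ge3a$ when $|\lambda-\lambda_l|\ge b$. Choose $b'$ so that $\omega_l<a$ when $|\lambda-\lambda_l|\le b'$. Choose $\varepsilon_0$ so that the supremum in (C.2) is less than $a$ when $W_1(\nu,\mu)<\varepsilon_0$. Then the sets
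$$A_l=\{q:W_1(\nu_{F_{\lambda_l}(q)},\mu)<2a\}$$
satisfy both implications. If $u\in G_{\varepsilon_0}$, then $Q_\lambda(u)$ lies in at most one of them, so we may delete their overlaps. ∎

**Lemma C.2.** *Let $k\ge1$. Let $\Psi_N$ and $\eta_N\ge0$ be Borel functions on $\Omega^N$, bounded uniformly in $N$. Suppose there are $b,\varepsilon,c_0,C_0>0$ such that*
$$c_0|h|^k-\eta_N(u)\le\Delta_l\Psi_N(h,u)\le C_0|h|^k+\eta_N(u)$$
*for all $N$ and $l$, all $|h|<b$ and all $u\in G_\varepsilon$. Then any two solutions $\gamma,\gamma'\in\mathscr S_N(P^t_\Lambda)$ satisfy*
$$\int d_S^k\,d\gamma\le C\Big(\int d_S^k\,d\gamma'+\mu^N(\eta_N)+e^{-cN}\Big).$$

*Proof.* Shrink $b$ and $\varepsilon$ so that Lemma C.1 applies, and let $M$ bound $|\Psi_N|$. Define $H(q)=-\Psi_N(F_{\lambda_l}q)$ on $A_l$ and $H=M+1$ elsewhere. Put
$$\Gamma(\lambda,u)=\Psi_N(u)+H(Q_\lambda u).$$
The two constraints give $\int\Gamma\,d\gamma=\int\Gamma\,d\gamma'$.

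Let $u\in G_\varepsilon$. If $Q_\lambda u\in A_l$, then $d_S(\lambda)=|\lambda-\lambda_l|<b$ and $\Gamma=\Delta_l\Psi_N(\lambda-\lambda_l,u)$. If $Q_\lambda u$ lies in no $A_l$, then $d_S(\lambda)>b'$ and $1\le\Gamma\le2M+1$. In both cases
$$c\,d_S^k-\eta_N\le\Gamma\le C\,d_S^k+\eta_N.$$
Integrate the left inequality against $\gamma$ and the right one against $\gamma'$. The complement of $G_\varepsilon$ contributes $O(e^{-cN})$ by (C.1). ∎

The constraints enter this proof, and the proof of Theorem 4.3, only through integrals of uniformly bounded functions of $u$ alone or of $q$ alone. A total variation error $e$ in the constraints therefore changes the bounds by at most $Ce$, as stated in Section 6.

**Lemma C.3.** *Let $T_\lambda=F_\lambda\circ Q_{\lambda^*}$. Suppose $\lambda^{(1)},\dots,\lambda^{(M)}\in\Lambda$ are such that the maps $g_j=T_{\lambda^{(j)}}\circ\dots\circ T_{\lambda^{(1)}}$ satisfy $g_M=\mathrm{id}$. For $v\in\Omega^N$, put $w(v)=\min_j\prod_i|\det Dg_j(v_i)|$. Then there is $\gamma\in\mathscr S_N(\delta_{\lambda^*})$ with*
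$$\gamma_\Lambda=(1-\mu^N(w))\,\delta_{\lambda^*}+\frac{\mu^N(w)}M\sum_j\delta_{\lambda^{(j)}}.$$

*Proof.* Put $g_0=\mathrm{id}$. Choose $j$ uniformly from $\{1,\dots,M\}$ and $v$ from the sub-probability measure $w\,d\mu^N$. Set $\lambda=\lambda^{(j)}$ and $u=g_j(v)$. Then $F_{\lambda^*}(Q_\lambda u)=g_{j-1}(v)$.

Since $g_M=g_0$, the variables $u$ and $F_{\lambda^*}(Q_\lambda u)$ have the same sub-probability law,
$$\sigma=\frac1M\sum_jg_j(w\,\mu^N).$$
By the definition of $w$ and the change of variables formula, $\sigma\le\mu^N$. Adding $\delta_{\lambda^*}\otimes(\mu^N-\sigma)$ to the law of $(\lambda,u)$ gives a measure that satisfies both constraints. ∎
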